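# Recovering dynamic networks at the optimal conditioning order, without faithfulness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lèbre showed that conditional independencies of order $q$ determine the graph $\tilde{\mathcal G}$ of a dynamic Bayesian network when the distribution is faithful and $q$ is at least the largest number of parents $d$. We weaken both hypotheses at once. We replace $d$ by an explicit graph parameter $q^*\le d$, which can equal $1$ while $d$ is arbitrarily large. From independencies of order at most $q$ we build a graph that always contains $\tilde{\mathcal G}$ and equals it when $q\ge q^*$. This holds for all faithful distributions, and for all parameter values of Gaussian, linear and generalized additive models. We then prove optimality, network by network. For almost every Gaussian model, each retained edge is a true edge of another Gaussian model that answers the same low order tests in the same way. Finally, we determine Lèbre's own graphs at every order, for almost every homogeneous AR(1) model with independent initial values.

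## Introduction

A gene expression time series usually records many genes at few time points. One cannot then test a regulation conditionally on all other genes, and it is natural to condition on a few genes at a time. The number of conditioning variables is the *order* of the test. We ask how low this order can be if the network is to be recovered exactly.

**Static modelling.** Low order independence graphs were studied by Wille and Bühlmann [18] and by Castelo and Roverato [4]. For faithful undirected models, the required order is governed by separators rather than degrees [4, 11], and Korhonen, Fomin and Parviainen [7] determine it for each graph. Wienöbst and Liśkiewicz [17] and Kocaoglu [6] describe what low order independencies reveal about a static directed acyclic graph (DAG), also under faithfulness.

**Dynamic Bayesian networks.** Lèbre [9] introduced the $q$th order dependence DAG $\mathcal G^{(q)}$ of a dynamic Bayesian network (DBN). Her main result (Proposition 6 and Corollary 2) is that faithfulness gives
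$$\tilde{\mathcal G}\subseteq\mathcal G^{(q)}\ \text{ for all } q,\qquad \tilde{\mathcal G}=\mathcal G^{(q)}\ \text{ for } q\ge d .$$
She dispenses with faithfulness only for Gaussian processes with $d\le1$ and $q=1$ (Proposition 5).

**Doing without faithfulness.** Faithfulness can be avoided by handling whole candidate parent sets. Peña et al. [13] do so under the composition property. Quinn, Kiyavash and Coleman [14] compare directed informations among $d+1$ processes, and Misra, Vuffray and Lokhov [12] regress on $2d$ variables. See [10] for a recent relaxation of faithfulness.

The closest work we know is that of Soh and Tatikonda [16] on undirected Gaussian models. They accept a low order independence after checking that its conditioning set splits all remaining variables into independent groups. We borrow the idea of validating an independence by further ones. In a DBN, however, their check can require order $d$ where ours requires order $1$ (Example 1). To our knowledge, neither recovery at order $q^*$ without faithfulness nor the matching lower bound was known.

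Section 1 defines $q^*$. Section 2 states the recovery theorem, and Section 3 shows that it is optimal. Section 4 gives a procedure with polynomially many tests. Proofs are in the Appendix.

## 1 The order of a DBN

### 1.1 Background

Let $P=\{1,\dots,p\}$ be the set of genes and $X^i_t$ the level of gene $i$ at time $t\in\{1,\dots,n\}$. Write $X^U_t=(X^i_t)_{i\in U}$.

The DAG $\tilde{\mathcal G}$ has the edge $X^j_{t-1}\to X^i_t$ when these two variables are dependent given $X^{P\setminus\{j\}}_{t-1}$. For $0\le q<p$, the DAG $\mathcal G^{(q)}$ has this edge when they are dependent given $X^Q_{t-1}$ for every $Q\subseteq P\setminus\{j\}$ of size $q$. The following assumption is in force throughout.

**Assumption 1.** The process has a density, with respect to a product measure, of the form
$$f(X_1)\prod_{t\ge2}\prod_{i\in P}f\big(X^i_t\mid \mathrm{pa}(X^i_t,\tilde{\mathcal G})\big),$$
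and it is in one of two regimes.

- *Independent start:* the coordinates of $X_1$ are independent. This is the setting of [9].
- *Stationary:* $X_t=AX_{t-1}+\varepsilon_t$ is a stationary Gaussian process, with $A$ of spectral radius less than $1$ and with diagonal noise covariance. Ancestors are then taken in the DAG extended to the infinite past.

A vertex counts as its own ancestor. In both regimes, two sets of variables without a common ancestor are independent. We use the weak union and contraction rules for conditional independence [8].

When a target $(i,t)$ is fixed, we abbreviate as follows.

| Symbol | Meaning |
|---|---|
| $Y$ | the target $X^i_t$ |
| $Z^U$, $Z$ | the variables $X^U_{t-1}$, and the whole slice $X_{t-1}$ |
| $\Pi$ | the set of $j$ such that $Z^j\to Y$ in $\tilde{\mathcal G}$ |
| $H$, $H[U]$ | the graph $H_{t-1}$ defined below, and its restriction to $U$ |

When the edges of $\tilde{\mathcal G}$ do not depend on $t$, they form a directed graph $D$ on $P$, with loops allowed. We call it the *network*.

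### 1.2 The parameter $q^*$

**Definition 1 (coupling graph).** Distinct genes $j,k$ are adjacent in $H_t$ when $X^j_t$ and $X^k_t$ have a common ancestor.

This is a covariance graph for the slice $X_t$, in the sense of [5].

**Definition 2 (order).** For $j\notin\Pi$, let $C_t(i,j)$ be the union of the connected components of $H[\Pi]$ that contain a neighbour of $j$. Set
$$q^*=\max_{t\ge2,\ i\in P,\ j\notin\Pi}|C_t(i,j)|,$$
with $q^*=0$ if there is no such triple.

Clearly $q^*\le d$, and $q^*$ is computable in polynomial time from $\tilde{\mathcal G}$.

**Example 1.** Take genes $z_1,\dots,z_{3m}$ with $m\ge2$. Give each pair $z_r,z_{r+1}$ its own common regulator, which has no parent. Let one further gene be regulated by $z_1,z_4,\dots,z_{3m-2}$. For $t\ge2$, the graph $H_t$ is the path $z_1-\cdots-z_{3m}$ together with isolated vertices. For $n\ge3$ we get $d=m$ and $q^*=1$.

For a faithful Gaussian law, this path is a clique of the concentration graph of $(Y,Z)$. Separating $Y$ from $z_2$ in that graph, as the check of [16] requires, takes all $m$ parents.

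The gap also occurs in ordinary sparse networks. In the next statement, cycles ignore edge directions, and loops and reciprocal pairs count as cycles.

**Proposition 1.**

1. If $D$ has no cycle, then $q^*\le1$. If each connected component of $D$ has at most one cycle, then $q^*\le2$.
2. Fix $0<c<1$, and include each of the $p^2$ possible edges independently with probability $c/p$. Then $q^*\le2$ with probability $1-O(1/p)$, uniformly in $n$.

In the second case $d$ is the maximum of $p$ independent binomial variables, and grows like $\log p/\log\log p$.

## 2 Certified DAGs $\mathcal K^{(q)}$

### 2.1 Definition

The definition of $\mathcal G^{(q)}$ has to change if faithfulness is dropped. Suppose that $Z^1,Z^2$ are standard Gaussian with correlation $\rho\ne0$, independent of the other genes, and that $Y=Z^2-\rho Z^1+\varepsilon$. Then $\mathcal G^{(q)}$ loses the true edge $Z^1\to Y$ for every $q\le p-2$. We therefore delete edges only in mutually consistent groups.

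**Definition 3 (certified DAG).** A set $S\subseteq P$ is a *$q$-certificate* for $Y$ if, for each $j\notin S$, there is $Q\subseteq S$ with $|Q|\le q$ such that
$$Z^{Q\cup\{j\}}\perp\!\!\!\perp Z^{S\setminus Q}\tag{1}$$
and
$$Y\perp\!\!\!\perp Z^j\mid Z^Q.\tag{2}$$
The parent set of $Y$ in $\mathcal K^{(q)}$ is the intersection of all its $q$-certificates.

The set $P$ is always a certificate, and the size of $S$ is unrestricted. Condition (2) is the test used in [9]. Condition (1) has order zero. For Gaussian or faithful laws it reduces to pairwise independencies, while in general it is an independence between two groups. The definition uses neither $H$ nor a bound on $d$.

### 2.2 Recovery without faithfulness

**Assumption 2.** Each target satisfies at least one of the following.

(a) *Composition.* For disjoint subsets $U,V,V',W$ of the variables $(Y,Z)$, the relations $U\perp\!\!\!\perp V\mid W$ and $U\perp\!\!\!\perp V'\mid W$ imply $U\perp\!\!\!\perp (V,V')\mid W$.

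(b) *Additive regulation.* The law of $Y$ given $Z$ depends only on $L=\sum_k\phi_k(Z^k)$, where each term is integrable. Moreover, $\mathbb E[\psi(Y)\mid Z]=g(L)$ for some bounded $\psi$ and some bounded, strictly increasing $g:\mathbb R\to\mathbb R$.

Every faithful law satisfies (a). Condition (b) covers $Y=h(L)+\varepsilon$ with $h$ strictly increasing and any independent noise, by taking $\psi=\arctan$. In particular it covers all Gaussian DBNs. It also covers logistic, probit and log-linear Poisson regulation. The functions $\phi_k$ need not be monotone, and cancellations between paths are allowed.

**Theorem 1.** Under Assumption 2,

1. $\tilde{\mathcal G}\subseteq\mathcal K^{(q)}$ for every $q\ge0$;
2. $\tilde{\mathcal G}=\mathcal K^{(q)}$ for every $q\ge q^*$.

There is no exceptional set of parameters. For instance, first order tests recover every Gaussian model on a forest, or on the network of Example 1, whatever the number of parents.

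**Corollary 1.** Under Assumption 2, if $Y$ has at most $q+1$ parents in $\mathcal K^{(q)}$, then they are exactly its parents in $\tilde{\mathcal G}$.

The corresponding criterion in [9, Proposition 7] assumes faithfulness and allows $q$ parents.

## 3 Optimality

### 3.1 Local faithfulness

**Definition 4.** A *local statement* of order $|Q|$ has one of two forms:

- $Z^j\perp\!\!\!\perp Z^k\mid Z^Q$, within any one time slice. We then put $T=\{k\}$.
- $Y\perp\!\!\!\perp Z^j\mid Z^Q$. We then put $T=\Pi\setminus Q$.

Here $j\ne k$ and $j,k\notin Q$. The statement is *linked* if $j\in T$, or if $H$ contains a path from $j$ to $T$ with all interior vertices in $Q$. The law is *locally faithful* if every linked statement is false.

Unlinked statements are always true (Lemma 1). For Gaussian laws, both $\mathcal G^{(q)}$ and $\mathcal K^{(q)}$ are determined by the local statements of order at most $q$.

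**Proposition 2.** Faithful laws are locally faithful. For a locally faithful law, the parent set of $Y$ in $\mathcal G^{(q)}$ is
$$\Pi\ \cup\ \{j\notin\Pi:\ |C_t(i,j)|>q\}.$$
Hence $\mathcal G^{(q)}=\tilde{\mathcal G}$ if and only if $q\ge q^*$.

### 3.2 No further edge can be deleted

**Theorem 2.** Let $X$ be a locally faithful Gaussian DBN, and let $q\ge0$.

1. $\mathcal K^{(q)}=\tilde{\mathcal G}$ if and only if $q\ge q^*$.
2. Every edge of $\mathcal K^{(q)}$ is a true edge of some Gaussian DBN $X'$ that satisfies exactly the same local statements of order at most $q$ as $X$. One can take $X'$ in the same regime as $X$.

Consider any rule that reads these statements and never deletes a true edge of a Gaussian DBN. By Theorem 2, its output on $X$ contains $\mathcal K^{(q)}$. By Theorem 1, $\mathcal K^{(q)}$ is itself such a rule. So $\mathcal K^{(q)}$ is the best possible output at every order, and $q^*$ is the exact order needed for $X$.

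The proof changes the covariance of a pair that no small set separates. This is related to the closure graphs of [6], but here the perturbed process must remain a DBN.

### 3.3 Homogeneous AR(1) processes

If parameters vary freely with time, almost every Gaussian DBN with independent start is faithful, by the theorem of Spirtes, Glymour and Scheines (see [3, Theorem 1]). That theorem does not apply to homogeneous models, whose parameters are tied across time. Indeed, some Gaussian DAG models with tied parameters contain no faithful law [2]. The local property survives.

**Theorem 3.** Let $D$ be any network. Consider $X_t=AX_{t-1}+\varepsilon_t$, where $a_{ij}=0$ unless $j\to i$ in $D$, and $\varepsilon_t\sim\mathcal N(0,\operatorname{diag}\omega)$.

1. If $X_1\sim\mathcal N(0,\operatorname{diag}\tau)$, the law is locally faithful for Lebesgue-almost every $(A,\omega,\tau)$.
2. Suppose that $D$ has no directed cycle, or that every gene has a loop. Then the stationary law is locally faithful for almost every $(A,\omega)$ with $A$ of spectral radius less than $1$.

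Proposition 2 and Theorem 2 therefore apply to almost all of these models.

Some restriction is needed in part 2. Take the edges $u\to x$, $u\to y$, $x\rightleftarrows y$ and $x\to v\to w$, and put $\beta=a_{wv}a_{vx}a_{xy}a_{yx}$. Going back two time steps shows that the stationary covariance satisfies $\Sigma_{wx}=\beta\Sigma_{xx}$ and $\Sigma_{wy}=\beta\Sigma_{xy}$. Thus $X^w_t\perp\!\!\!\perp X^y_t\mid X^x_t$, although $w$ and $y$ are adjacent in $H$. Theorem 1 still applies to this network.

## 4 A procedure for DBN inference

For Gaussian laws and fixed $q$, polynomially many tests determine $\mathcal K^{(q)}$, but the search for certificates may take exponential time. With an independent start, one more time slice removes the search.

> For $t=2,\dots,n$ and each pair $(i,j)$:
>
> 1. Let $U$ be the parent set already assigned to $X^j_{t-1}$, with $U=\emptyset$ if $t=2$.
> 2. Delete the edge $Z^j\to Y$ if some $Q\subseteq P\setminus\{j\}$ with $|Q|\le q$ satisfies
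> $$Y\perp\!\!\!\perp (Z^j,X^U_{t-2})\mid Z^Q.\tag{3}$$

Runge et al. [15] also use the parents of the putative regulator, by adding them to the conditioning set. In (3) they are tested instead, so the order stays at most $q$. For Gaussian laws, (3) is the vanishing of $|U|+1$ partial correlations of that order.

**Proposition 3.** Assume an independent start, a positive density and Assumption 2(b) for all targets. The output contains $\tilde{\mathcal G}$ for every $q$, and equals it for $q\ge q^*$. The procedure makes $O(p^{q+2})$ tests of the form (3) per time step.

## 5 Discussion and conclusion

For the models of Assumption 2, dropping faithfulness costs nothing in order. The value $q^*$ at which $\mathcal G^{(q)}$ becomes exact under faithfulness also suffices without it, and no smaller value suffices for a locally faithful Gaussian model.

The gain over $d$ depends on the network. If $D$ is strongly connected and aperiodic, then $H_t$ is eventually complete, and $q^*=d$ for long series with $d<p$. For locally faithful Gaussian models on such networks, Theorem 2 shows that the order in [9] is optimal.

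Assumption 2 cannot simply be omitted. Let $n=2$, and let $Y$ be a noisy parity of $q+2$ independent fair bits. Then $q^*=0$, yet all local statements of order at most $q$ hold, as they do for the empty network.

Like the theorems of [9], ours concern exact independencies and give no sample size. The lower bound concerns local statements, with no prior bound on $d$. With an independent start, the competing process $X'$ need not be homogeneous, while in the stationary regime it is. We leave open the optimal order for stationary networks outside Theorem 3(2).

## Appendix: Proofs

### A.1 Two lemmas

**Lemma 1.** Consider an unlinked local statement with data $(j,T,Q)$. Let $K$ be the component of $j$ in $H[Q\cup\{j\}]$.

1. No edge of $H$ joins $K$ to $(Q\setminus K)\cup T$, and the statement is true.
2. If the statement concerns $Y$, then $C_t(i,j')\subseteq Q$ for every $j'\in K\setminus\Pi$.

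**Proof.** There is no edge to $Q\setminus K$ because $K$ is a component, and none to $T$ because the statement is unlinked. So $Z^K\perp\!\!\!\perp Z^{(Q\setminus K)\cup T}$, and weak union gives $Z^j\perp\!\!\!\perp Z^T\mid Z^Q$. For a statement about $Y$, we also have $Z^j\perp\!\!\!\perp Y\mid Z^{Q\cup T}$, since $\Pi\subseteq Q\cup T$. Contraction proves part 1.

A parent adjacent to a vertex of $K$ is not in $T$. It therefore lies in $Q$, and hence in $K$. Applying this along the paths that start at $j'$ and continue inside $\Pi$ proves part 2. ∎

Part 1 uses only two properties of the law: disjoint sets not joined by an edge of $H$ are independent, and $Y$ depends on $Z$ only through $Z^\Pi$.

**Lemma 2.** Assume 2(b). Let $M$ be the conditional expectation of $L$ given some variables observed before time $t$. If $\mathbb E[\psi(Y)(L-M)]=0$, then $L=M$ almost surely.

**Proof.** Conditioning on the past gives $\mathbb E[g(L)(L-M)]=0$. Also $\mathbb E[g(M)(L-M)]=0$ by the definition of $M$. So $(g(L)-g(M))(L-M)$ has mean zero. This variable is nonnegative, and positive whenever $L\ne M$. ∎

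### A.2 Proofs of Theorem 1, Corollary 1 and Proposition 3

**Proof of Theorem 1.** For part 1, let $S$ be a certificate. It suffices to prove
$$Y\perp\!\!\!\perp Z^{P\setminus S}\mid Z^S,\tag{4}$$
since weak union then gives $\Pi\subseteq S$. For each $j\notin S$, let $Q$ be as in Definition 3.

Assume 2(a). By (1), $Z^j\perp\!\!\!\perp Z^{S\setminus Q}\mid Z^Q$. Composition with (2) gives $Z^j\perp\!\!\!\perp(Y,Z^{S\setminus Q})\mid Z^Q$, hence $Y\perp\!\!\!\perp Z^j\mid Z^S$. Composition over all $j\notin S$ gives (4).

Assume 2(b). By (1),
$$r_j:=\phi_j(Z^j)-\mathbb E[\phi_j(Z^j)\mid Z^S]=\phi_j(Z^j)-\mathbb E[\phi_j(Z^j)\mid Z^Q].$$
By (2), $\mathbb E[\psi(Y)r_j]=0$. Since $\sum_{j\notin S}r_j=L-\mathbb E[L\mid Z^S]$, Lemma 2 shows that $L$ is almost surely a function of $Z^S$. This gives (4).

For part 2, we show that $\Pi$ is a $q$-certificate. Given $j\notin\Pi$, take $Q=C_t(i,j)$, which has size at most $q$. No edge of $H$ joins $Q\cup\{j\}$ to $\Pi\setminus Q$. So (1) holds, and (2) is unlinked and holds by Lemma 1. ∎

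**Proof of Corollary 1.** If a retained parent were spurious, Theorem 1(1) would give $|\Pi|\le q$. Then $\Pi$ would be a $q$-certificate, with $Q=\Pi$, and that parent would have been deleted. ∎

**Proof of Proposition 3.** We use induction on $t$. Suppose that $U$ contains the true parents of $Z^j$, and write $V=X^U_{t-2}$. Then $Z^j\perp\!\!\!\perp Z^{P\setminus\{j\}}\mid V$. Consequently
$$r:=\phi_j(Z^j)-\mathbb E[\phi_j(Z^j)\mid V]=\phi_j(Z^j)-\mathbb E[\phi_j(Z^j)\mid V,Z^Q]=L-\mathbb E[L\mid V,Z^{P\setminus\{j\}}].$$
If (3) holds, then $Y\perp\!\!\!\perp Z^j\mid(V,Z^Q)$, so $\mathbb E[\psi(Y)r]=0$. By Lemma 2, $r=0$, so $\phi_j(Z^j)$ is a function of $V$. The density is positive, so $\phi_j(Z^j)$ is almost surely constant and $j\notin\Pi$. Thus no true edge is deleted.

Now let $q\ge q^*$. By induction, $U$ is exactly the true parent set of $Z^j$. For $j\notin\Pi$ take $Q=C_t(i,j)$. The sets $(Z^j,V,Z^Q)$ and $Z^{\Pi\setminus Q}$ have no common ancestor, so they are independent. Also $Y\perp\!\!\!\perp(Z^j,V)\mid Z^\Pi$. Weak union and contraction give (3).

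Finally, there are $p^2$ pairs and $O(p^q)$ sets $Q$ at each time step. ∎

### A.3 Proofs of Proposition 2 and Theorem 2

**Proof of Proposition 2.** Consider a linked statement. If $j\in T$, its two variables are adjacent in $\tilde{\mathcal G}$. Otherwise, replace each edge of the linking path by two directed paths from a common ancestor. Append the last edge into $Y$ if the statement concerns $Y$.

This walk meets $Z^Q$ only at vertices that it enters from a parent and leaves towards a parent. Those two parents are equal or married in the moral graph of the relevant ancestral set, so these vertices can be bypassed. Thus $Z^Q$ does not separate the two variables, and a faithful law violates the statement.

Now assume local faithfulness. Statements about $Y$ with $j\in\Pi$ are linked, so true edges are kept. For $j\notin\Pi$, Lemma 1(2) shows that every unlinked $Q$ contains $C_t(i,j)$. Conversely, $Q\subseteq P\setminus\{j\}$ is unlinked if $C_t(i,j)\subseteq Q\subseteq\Pi$ or if $\Pi\subseteq Q$. These sets realize every size from $|C_t(i,j)|$ to $p-1$. ∎

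**Proof of Theorem 2.** If $|C_t(i,j)|>q$, the preceding proof shows that no $Q$ of size at most $q$ satisfies (2). So $j$ belongs to every certificate. Together with Theorem 1, this proves part 1.

For part 2, true edges need no argument. Let $Z^k\to Y$ be an edge of $\mathcal K^{(q)}$ with $k\notin\Pi$, and let $N$ be the component of $k$ in $H$. There is a gene $j\in N\setminus\Pi$ with
$$|C_t(i,j)|>q.\tag{5}$$
Otherwise $P\setminus(N\setminus\Pi)$ would be a certificate omitting $k$, with the sets $Q=C_t(i,j)$.

*Construction.* We may assume that $X$ is centred. Let $A$ and $\Omega$ be the coefficient matrix and the diagonal noise covariance of the transition to time $t$, and let $\Sigma=\operatorname{Cov}(Z)$. For small $\delta\ne0$, put
$$b=Ae_j,\qquad E=\delta\,(e_ib^\top+be_i^\top).$$
Put $\Sigma'=\Sigma$ for an independent start, and $\Sigma'=\Sigma+\sum_{m\ge0}A^mE(A^m)^\top$ in the stationary regime. Define
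$$A'=A+\delta\,e_ie_j^\top\Sigma'^{-1},\qquad \Omega'=\Omega-\delta^2(\Sigma'^{-1})_{jj}\,e_ie_i^\top .$$
For small $\delta$, the matrices $\Sigma'$ and $\Omega'$ are positive definite, and $\Omega'$ is diagonal. Expanding gives
$$A'\Sigma'A'^\top+\Omega'=A\Sigma'A^\top+\Omega+E.\tag{6}$$

For an independent start, let $X'$ use $(A',\Omega')$ at time $t$ and the original parameters at all other times. By (6), its covariance at time $t$ is that of $X$ plus $E$.

In the stationary regime, let $X'$ be the stationary process with parameters $(A',\Omega')$. For small $\delta$ the spectral radius of $A'$ is less than $1$. The right side of (6) equals $\Sigma'$, so $\Sigma'$ is its slice covariance.

*The edge becomes true.* We have $a'_{ik}=\delta(\Sigma'^{-1})_{jk}$, so by continuity it suffices that $(\Sigma^{-1})_{jk}\ne0$. This is clear if $j=k$. Otherwise the statement $Z^j\perp\!\!\!\perp Z^k\mid Z^{P\setminus\{j,k\}}$ is linked, hence false, which says exactly that $(\Sigma^{-1})_{jk}\ne0$.

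*Zero covariances are preserved.* Below, coupling graphs and linkage always refer to $X$. Say that a matrix is supported on $H_s$ if its off-diagonal entries vanish outside the edges of $H_s$.

If $b_l\ne0$ and $l\ne i$, then $j$ is a parent of $l$. By (5), $j$ is also adjacent in $H$ to a parent of $i$. Hence $i$ and $l$ are adjacent in $H_t$, and $E$ is supported on $H_t$.

If $A_s$ is the original coefficient matrix at time $s$, the map $M\mapsto A_sMA_s^\top$ sends matrices supported on $H_{s-1}$ to matrices supported on $H_s$. Therefore $\operatorname{Cov}(X'_s)$ is supported on $H_s$ for every $s$.

*The statements agree.* The finitely many local statements that are false for $X$ remain false for small $\delta$. The true ones are unlinked. By Lemma 1 and the remark after it, they remain true, except possibly those about a modified target. In the new process, such a target has the form
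$$Y_0+\delta W,\qquad Y_0=\sum_{l\in\Pi}a_{il}Z^l+\text{independent noise},\qquad W=e_j^\top\Sigma'^{-1}Z .$$
Note that $\operatorname{Cov}(W,Z^l)=0$ for every $l\ne j$.

Take an unlinked statement $Y\perp\!\!\!\perp Z^u\mid Z^Q$ with $|Q|\le q$. Let $K$ be the component of $u$ in $H[Q\cup\{u\}]$. The residual $R=Z^u-\mathbb E[Z^u\mid Z^Q]$ is a linear combination of $Z^K$. Lemma 1(1) gives $\operatorname{Cov}(Y_0,R)=0$. Lemma 1(2) and (5) give $j\notin K$, so $\operatorname{Cov}(W,R)=0$. The statement therefore holds for $X'$. ∎

### A.4 Proof of Theorem 3

For almost every $A$, the true network is $D$. Fix a linked statement $(j,T,Q)$. It holds exactly when
$$F=\operatorname{Cov}\Big(Z^j,\ \sum_{k\in T}\alpha_kZ^k\ \Big|\ Z^Q\Big)=0,$$
where $\alpha_k=1$ for a statement within a slice and $\alpha_k=a_{ik}$ otherwise. The function $F$ is rational in the parameters, so it suffices to show that $F\not\equiv0$.

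If $j\in T$, take $a_{ij}=1/2$ and all other coefficients zero. From now on $j\notin T$.

**Part 1.** Let $Z$ be the slice at time $s$. Since $H_s$ has an edge, $s\ge2$. Let $B$ be the matrix with $B_{uv}=1$ if $v\to u$ in $D$, and $0$ otherwise. Take $A=\eta B$ and $\tau_g=\eta^{3-2s}$ for all genes $g$, with $\eta>0$ small. Then
$$\operatorname{Cov}(Z)=\operatorname{diag}\omega+\eta\,B^{s-1}(B^{s-1})^\top+\sum_{\ell=1}^{s-2}\eta^{2\ell}B^\ell(\operatorname{diag}\omega)(B^\ell)^\top.\tag{7}$$

Put $Z^*=\sum_{k\in T}Z^k$, and let $\Gamma$ be the covariance matrix indexed by $Q\cup\{j,*\}$. Call distinct $u,v$ adjacent if $\Gamma_{uv}\not\equiv0$. All terms in (7) are nonnegative, so the linking path gives a path from $j$ to $*$. For adjacent $u,v$, write
$$\Gamma_{uv}=\eta^{m_{uv}}\lambda_{uv}(\omega)+\text{higher powers of }\eta,\qquad m_{uv}\ge1,\quad\lambda_{uv}\not\equiv0 .$$

Write $g\prec u$ if $g$ lies on no directed cycle of $D$ and there is a directed path of positive length from $g$ to $u$. This is a strict partial order. We claim that
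$$u\in Q\ \text{ and }\ \lambda_{uv}\text{ involves }\omega_g\quad\Longrightarrow\quad g\prec u.\tag{8}$$
Indeed, an earlier copy of $g$ is then a common ancestor of $Z^u$ and $Z^v$ (or of $Z^u$ and a summand of $Z^*$). If $g$ lay on a directed cycle, following that cycle backwards would give a common ancestor at time $1$. The term of order $\eta$ in (7) would then be the leading one, and $\lambda_{uv}$ would be constant. This proves (8).

Up to a nonzero factor, $F=\Gamma_{j*}-\Gamma_{jQ}\Gamma_{QQ}^{-1}\Gamma_{Q*}$. Expand the inverse around its diagonal, whose entries are $\omega_c+O(\eta)$. This writes $F$ as a sum over walks from $j$ to $*$ with interior in $Q$. Each edge contributes $\Gamma_{uv}$, and each interior visit to $c$ contributes $-1/\Gamma_{cc}$.

The lowest power of $\eta$ comes from the shortest walks for the lengths $m_{uv}$. These are the paths from $j$ to $*$ in the acyclic digraph $\Delta$ that has an arc $u\to v$ when $\operatorname{dist}(j,v)=\operatorname{dist}(j,u)+m_{uv}$. For $R\subseteq Q$ and distinct $u,v\notin R$, define
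$$\Phi_R(u,v)=\sum_{\pi}\ \prod_{\text{arcs }xy\text{ of }\pi}\lambda_{xy}\prod_{\text{interior }c\text{ of }\pi}\frac{-1}{\omega_c},$$
where $\pi$ runs over the paths of $\Delta$ from $u$ to $v$ with interior in $R$. The coefficient of the lowest power is $\Phi_Q(j,*)$.

We show by induction on $|R|$ that $\Phi_R(u,v)\not\equiv0$ whenever the sum is nonempty. This is clear for $R=\emptyset$. Otherwise choose $c$ maximal in $R$ for $\prec$, and put $R'=R\setminus\{c\}$. Since $\Delta$ is acyclic,
$$\Phi_R(u,v)=\Phi_{R'}(u,v)-\frac{\Phi_{R'}(u,c)\,\Phi_{R'}(c,v)}{\omega_c}.$$
The first term is a polynomial in $\omega_c$. Every arc in the numerator of the second term has an endpoint in $R$. By (8) and the maximality of $c$, that numerator does not involve $\omega_c$.

If some path passes through $c$, the numerator is nonzero by induction, so $\Phi_R(u,v)$ has a pole at $\omega_c=0$. If none does, the second term vanishes and the first is nonzero by induction. Hence $F\not\equiv0$.

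**Part 2.** If $D$ has no directed cycle, then $A^p=0$. The stationary covariance and coupling graph coincide with those of part 1 at time $p+1$, so $F\not\equiv0$.

Suppose that every gene has a loop. Then two genes are adjacent in $H$ exactly when they have a common ancestor in $D$. We use the following result of Boege et al. [1, Theorem 4.1].

> Let a directed graph have all loops. Suppose that $j$ and $k$ are joined, in its common-ancestor graph, by a path with interior in $Q$. Then there is a matrix $M$ supported on the directed graph, with all eigenvalues of negative real part, such that the solution of $M\Sigma+\Sigma M^\top+2I=0$ has nonzero conditional covariance between $j$ and $k$ given $Q$.

Take $A=I+hM$ and $\operatorname{diag}\omega=2hI$. For small $h>0$, the spectral radius of $A$ is less than $1$. The stationary covariance solves
$$M\Sigma_h+\Sigma_hM^\top+hM\Sigma_hM^\top+2I=0,$$
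so it tends to $\Sigma$ as $h\to0$. This settles statements within a slice.

For a statement about $Y$, turn the linking path into a walk in $D$ that goes up to a common ancestor and down again for each edge. Stop at the first gene $k\in T$, and let $V$ be the set of genes visited. Then $V\cap T=\{k\}$. In the common-ancestor graph of $D[V]$, the genes $j$ and $k$ are joined by a path with interior in $Q\cap V$.

Set $a_{ik'}=0$ for all $k'\in T\setminus\{k\}$, which leaves $D[V]$ intact. Then $F=a_{ik}\operatorname{Cov}(Z^j,Z^k\mid Z^Q)$. By the previous case, the second factor is nonzero for some $A$ vanishing outside $V\times V$. Both factors are nonzero rational functions, so $F\not\equiv0$. ∎

### A.5 Proof of Proposition 1

Any two variables indexed by $C_t(i,j)$ are connected in the skeleton of $\tilde{\mathcal G}$ through vertices at times at most $t-1$. So if $|C_t(i,j)|\ge2$, each edge $Z^k\to Y$ with $k\in C_t(i,j)$ lies on a cycle of the skeleton.

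Forgetting time maps such a cycle to a closed walk in $D$ that never backtracks. A forest has no such walk. In a component with one cycle, the walk stays on that cycle, which has at most two edges into $i$. This proves part 1.

For part 2, suppose that $|C_t(i,j)|\ge3$. Then three edges of $H$ connect $j$ and three parents of $i$. They are witnessed by six directed walks in $D$. Together with the three edges into $i$, these nine walks form a connected subnetwork with $q^*\ge3$. By part 1, it has more edges than vertices.

Starting at $j$, traverse the nine walks in turn, each forwards or backwards from a vertex already seen. Stop when the number $m$ of edges seen first exceeds the number of vertices seen.

New edges come in runs that follow one direction through new vertices. A run ends when its walk ends or when it reaches an old vertex, and the latter happens exactly twice. So there are at most eleven runs. Each is specified by its direction, start, length and end, which leaves $O(m^{33})$ possible shapes.

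Each shape has $m-1$ vertices, and occurs in $D$ with probability at most $p^{m-1}(c/p)^m$. Therefore
$$\mathbb P(q^*\ge3)=O\Big(p^{-1}\sum_{m\ge1}m^{33}c^m\Big)=O(1/p).\qquad∎$$
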